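\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\lam}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\Thetahat}{\widehat{\Theta}}
\newcommand{\Thetatil}{\widetilde{\Theta}}
\newcommand{\Deltabar}{\overline{\Delta}}
\newcommand{\nF}[1]{\|#1\|_{(F)}}
\newcommand{\nS}[1]{\|#1\|_{(S)}}
\newcommand{\nN}[1]{\|#1\|_{(N)}}
\newcommand{\nT}[1]{\|#1\|_{(T)}}
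\newcommand{\nop}[1]{\|#1\|_{(op)}}
\newcommand{\nrow}[1]{\|#1\|_{2,\infty}}

\title{A Short Analysis of Calibrated Elastic Regularization\\ in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibrated spectrum elastic net of Sun and Zhang estimates a low-rank matrix from a few noisy
entries, with a nearly optimal error that is proportional to the noise level. We give short and
complete proofs of this result in both its deterministic and its probabilistic form, with the
original constants and under weaker conditions. The deterministic bound is obtained by pairing the
optimality condition with one test matrix. It needs neither a Taylor expansion of the nuclear norm
nor a division into cases. For random sampling, the method of moments is replaced by a comparison of
two linear systems that differ in one row or column of the data. The only results quoted are the
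matrix Bernstein inequality and the tail bound for a matrix Gaussian series.
\end{abstract}

\section{Introduction}
Consider the estimation of a matrix $\Theta\in\R^{d_1\times d_2}$ of rank $r\ge1$ from data
\begin{equation}\label{model}
y_i=\Theta_{\omega_i}+\veps_i,\qquad i=1,\ldots,n,
\end{equation}
with positions $\omega_i$ in $\Omega^*=\{1,\ldots,d_1\}\times\{1,\ldots,d_2\}$ and noise $\veps_i$.
Put $d=d_1+d_2$ and $\pi_0=n/(d_1d_2)$.

Without noise, an incoherent $\Theta$ can be recovered exactly by minimizing the nuclear norm. This
is proved by exhibiting a dual certificate. The least squares certificate of \cite{CR} was analyzed
in \cite{CT} through a Neumann series and the method of moments, and the golfing scheme of
\cite{Gross,Recht,Chen} gave a simpler construction from $n\asymp rd(\log d)^2$ observations. One
factor $\log d$ was reduced to $\log(2r)$ in \cite{DC} and has recently been removed
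\cite{Hariri,Yan}. With noise, the bounds of \cite{KLT,NW} are nearly optimal for large noise levels
but do not vanish with the noise, while the method of \cite{KMO} takes the rank as an input.

To cover all noise levels with a convex program, Sun and Zhang \cite{SZ} introduced the spectrum
elastic net (E-net) and its calibrated version,
\begin{equation}\label{enet}
\Thetatil=\argmin_M\Big\{\frac12\sum_{i=1}^n(M_{\omega_i}-y_i)^2+\lam_1\nN{M}
+\frac{\lam_2}{2}\nF{M}^2\Big\},\qquad
\Thetahat=\Big(1+\frac{\lam_2}{\pi_0}\Big)\Thetatil,
\end{equation}
with penalty levels $\lam_1,\lam_2>0$. Their main result \cite[Theorem 2]{SZ} gives deterministic
conditions for $\nF{\Thetahat-\Theta}\le2\sqrt r\lam_1/\pi_0$. Its probabilistic form
\cite[Theorem 3]{SZ} asserts this bound for Gaussian noise and $n\asymp r^2d\log d$ random positions.
The first is proved by separate arguments for $\lam_2\le\pi_0$ and $\lam_2\ge\pi_0$, using a
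second-order expansion of the nuclear norm whose proof is omitted. The second is proved in outline,
from a graphical bound on trace moments whose proof is also omitted. We know of no other proof of
either theorem.

Our purpose is to prove both theorems in full by simpler means. Two observations do the work. First,
the curvature of the nuclear norm is easy to express through subgradients. If $U$ and $V$ hold the
singular vectors of $\Theta$ and $\nS{G}\le1$, then expanding the square gives
\[
\nF{U-GV}^2\le 2\big(r-\langle G,UV^\top\rangle\big).
\]
This is all the curvature we need, and it applies for every value of $\lam_2/\pi_0$. Second, the
least squares certificate is determined by a well-conditioned linear system, so it need not be
expanded in a series. Averaging out the sampling in one row determines the relevant part of that row
of the solution explicitly, and changes the solution by an amount that Bernstein's inequality
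controls.

Section 2 states the results and relates the arguments to earlier ones. Section 3 proves the
deterministic bound, and Section 4 the probabilistic one.

Our notation follows \cite{SZ}. The nuclear, spectrum and Frobenius norms are $\nN{\cdot}$,
$\nS{\cdot}$ and $\nF{\cdot}$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write
$\|M\|_\infty$ for the largest absolute entry of $M$ and $\nrow{M}$ for the largest Euclidean norm of
a row. Calligraphic letters stand for linear maps on matrices, with identity $\calI$ and with the
norm $\nop{\cdot}$ induced by $\nF{\cdot}$. The matrix $E_\omega$ has a one at $\omega$ and zeros
elsewhere, and $\calP_\omega M=M_\omega E_\omega$.

\section{Analysis of estimation accuracy}
Let $\Theta=\sum_{k=1}^rs_ku_kv_k^\top$ be a singular value decomposition with
$s_1\ge\cdots\ge s_r>0$, $U=(u_1,\ldots,u_r)$ and $V=(v_1,\ldots,v_r)$. The tangent space $T$ is the
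range of the orthogonal projection
\[
\calP_TM=UU^\top M+MVV^\top-UU^\top MVV^\top .
\]
Its complement $\calP_T^\perp M=(I-UU^\top)M(I-VV^\top)$ does not increase the spectrum norm.
With inverses taken on $T$, set
\begin{gather*}
\calH=\sum_{i=1}^n\calP_{\omega_i},\qquad \veps=\sum_{i=1}^n\veps_iE_{\omega_i},\qquad
\calR=\frac{(\calH-\pi_0)\calP_T}{\pi_0+\lam_2},\\
\Deltabar=\calR(\lam_2\Theta+\lam_1UV^\top),\qquad
\calQ=\calI-\calH(\calP_T\calH\calP_T+\lam_2\calP_T)^{-1}\calP_T .
\end{gather*}

\begin{theorem}\label{thm-det}
Assume that
\begin{align}
&\nop{\calP_T\calR}\le1/2, && s_r\ge5\lam_1/\lam_2,\label{c1}\\
&\nF{\calP_T\Deltabar}\le\sqrt r\lam_1/8, &&
\nS{\Deltabar-\calR(\calP_T\calR+\calP_T)^{-1}\calP_T\Deltabar}\le\lam_1/4,\label{c2}\\
&\nF{\calP_T\veps}\le\sqrt r\lam_1/8, && \nS{\calQ\veps}\le3\lam_1/4.\label{c3}
\end{align}
Then
\begin{equation}\label{bound}
\nF{\Thetahat-\Theta}\le2\sqrt r\lam_1/\pi_0 .
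\end{equation}
\end{theorem}

This is Theorem 2 of \cite{SZ} without its further condition $\nS{\calP_T^\perp\veps}\le\lam_1$.
For the probabilistic form, define
\[
\mu_0=\max\big\{(d_1/r)\|UU^\top\|_\infty,\ (d_2/r)\|VV^\top\|_\infty\big\},\qquad
\kappa_*=\nF{\Theta}/(\sqrt r s_r).
\]

\begin{theorem}\label{thm-rand}
Let the $\omega_i$ be iid uniform in $\Omega^*$ and, independently, let the $\veps_i$ be iid
$N(0,\sigma^2)$. Take
\begin{equation}\label{lams}
\lam_1=\sigma\sqrt{8\pi_0d\log d},\qquad
1\le\frac{\lam_2\nF{\Theta}}{\lam_1\{n/(d\log d)\}^{1/4}}\le2 .
\end{equation}
There is a numerical constant $C$ such that, if
\begin{equation}\label{size}
n\ge C\max(\mu_0^2,\kappa_*^4)\,r^2d\log d,
\end{equation}
then with probability at least $1-1/d^2$,
\[
\nF{\Thetahat-\Theta}^2/(d_1d_2)\le32\,\sigma^2rd(\log d)/n .
\]
\end{theorem}

This contains Theorem 3 of \cite{SZ}, whose sample size condition has two more terms, one involving
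$\|UV^\top\|_\infty$ and one involving the spikiness of $\Theta$.

Both proofs use the normalized Hessian of the smooth part of (\ref{enet}). Let
\[
a=\frac{\lam_2}{\pi_0+\lam_2}\in(0,1),\qquad \calL=\frac{\calH}{\pi_0}-\calI,\qquad
\calA=\frac{\calH+\lam_2}{\pi_0+\lam_2}=\calI+(1-a)\calL .
\]
Then $\calA$ is self-adjoint, $\calA\succeq a\calI$ and $\calR=(\calA-\calI)\calP_T$. In particular,
$\calA_T=\calP_T\calA\calP_T=\calP_T\calR+\calP_T$ is always invertible on $T$. The following lemma
takes the place of the moment bound \cite[Lemma 2]{SZ} and of the series in which that bound is used.

\begin{lemma}\label{lem}
Let the $\omega_i$ be iid uniform in $\Omega^*$ and $\eta=\{\mu_0rd(\log d)/n\}^{1/2}$. Let
$M=U\Lambda V^\top$ for a fixed $r\times r$ matrix $\Lambda$, and $X=\calA_T^{-1}M$. There are
numerical constants $C_0$ and $C_1$ such that, for $n\ge C_1\mu_0^2r^2d\log d$, the following hold
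together with probability at least $1-0.1/d^2$.
\begin{itemize}
\item[(i)] $\nop{\calP_T\calL\calP_T}\le C_0\eta$, and the number of observations in each row and each
column is within a factor $1\pm C_0\eta$ of its mean.
\item[(ii)] $\nF{X-M}+\nS{\calR X}\le C_0\eta\nF{M}$.
\end{itemize}
\end{lemma}

Compared with \cite{SZ}, our proof of Theorem \ref{thm-det} keeps the oracle solution on $T$ and its
residual, which appear below as $B$ and $W$. What changes is the comparison of this solution with
$\Thetahat$. We use the monotonicity of the subdifferential, as in \cite{KLT,McRae}, sharpened by the
elementary inequality in the introduction; see \cite{ZS} for related local regularity properties of
the nuclear norm. Treating all $\lam_2$ at once has a further benefit. For $\lam_2\ge\pi_0$ the
argument in \cite{SZ} equates $\nS{\calP_T^\perp(\veps+\Deltabar)}$ with $\nS{\calP_T^\perp\veps}$,
although $\Deltabar$ need not lie in $T$. No such step occurs here.

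Among analyses of the dual certificate, the closest to Lemma \ref{lem} is that of Ding and Chen
\cite{DC}. They apply the leave-one-out method along an iteration started by golfing. We apply it
once, to the exact solution of a linear system, and close a self-bounding inequality, as was done for
eigenvectors in \cite{AFWZ}. The use of row and column norms for certificates is due to \cite{Chen}.
The Schur product inequality (\ref{schur}) below is classical, and versions of it were used for
matrix completion in \cite{BJ,CL}. Part (i) of the lemma is standard \cite{CR,Gross,Recht}.

The certificates of \cite{Hariri} and \cite{Yan}, analyzed by trace moments and by U-statistics
respectively, need a sample size only linear in $r$. They concern noiseless recovery and do not
treat (\ref{enet}). We retain the factor $r^2$ of \cite{SZ}. For the nuclear penalty alone, error
bounds proportional to $\sigma$ were obtained in \cite{CCFMY} through a leave-one-out analysis of
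nonconvex gradient descent, with $n\asymp d(\log d)^3$ for square matrices of bounded rank,
coherence and condition number.

\section{Proof of Theorem \ref{thm-det}}
Put $D=\calA_T^{-1}\calP_T(\veps+\Deltabar)/\lam_1\in T$. Then
\begin{equation}\label{split}
(\veps+\Deltabar)/\lam_1=\calA D+W\quad\hbox{with}\quad W\in T^\perp .
\end{equation}
On $T$ we have $\calP_T^\perp\calA=\calP_T^\perp\calR=\calP_T^\perp\calH/(\pi_0+\lam_2)$. Hence,
applying $\calP_T^\perp$ to (\ref{split}),
\begin{equation}\label{W}
\lam_1W=\calP_T^\perp\big(\calQ\veps+\Deltabar-\calR\calA_T^{-1}\calP_T\Deltabar\big).
\end{equation}
Under (\ref{c1}) the eigenvalues of $\calA_T$ on $T$ lie in $[1/2,3/2]$, so (\ref{c2}) and (\ref{c3})
give $\nF{D}\le\sqrt r/2$ and $\nS{W}\le1$. Theorem \ref{thm-det} is therefore contained in the next
statement.

\begin{proposition}\label{prop}
If (\ref{c1}) holds, $\nF{D}\le3\sqrt r/5$ and $\nS{W}\le1$, then (\ref{bound}) holds.
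\end{proposition}

\noindent{\bf Proof.}
Let $Z=\pi_0(\Thetahat-\Theta)/\lam_1$ and $B=D-UV^\top\in T$, so that $\nF{B}\le8\sqrt r/5$. We have
to show $\nF{Z}\le2\sqrt r$. The optimality condition for (\ref{enet}) is
$\pi_0\calA\Thetahat+\lam_1G=\calH\Theta+\veps$, where $\nS{G}\le1$ and
$\langle G,\Thetahat\rangle=\nN{\Thetahat}$. By $\calH\Theta=\pi_0\calA\Theta+\lam_2\calR\Theta$ and
(\ref{split}), it reads
\begin{equation}\label{kkt}
\calA(Z-B)=K,\qquad\hbox{where } K=UV^\top+W-G .
\end{equation}
We shall pair this equation with $Z-(1-a)B$.

Let $\delta=\langle K,UV^\top\rangle=\sum_k(1-u_k^\top Gv_k)$. Every term of the sum is nonnegative,
so $\langle K,\Theta\rangle\ge s_r\delta$. Also $\langle K,\Thetahat\rangle\le0$, because
$\nS{UV^\top+W}\le1$. Thus, by (\ref{c1}),
\begin{equation}\label{KZ}
\langle K,Z\rangle\le-(\pi_0s_r/\lam_1)\,\delta\le-(1-a)\,5\delta/a .
\end{equation}
Next, $\nF{\calP_TK}^2\le\nF{KV}^2+\nF{K^\top U}^2=\nF{U-GV}^2+\nF{V-G^\top U}^2\le4\delta$, by
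expanding the squares. Since $D\in T$ and $a<1$,
\begin{equation}\label{KB}
-\langle K,B\rangle\le\delta+2\sqrt\delta\,\nF{D}\le5\delta/a+a\nF{D}^2/4 .
\end{equation}
Adding $1-a$ times (\ref{KB}) to (\ref{KZ}) cancels $\delta$. With $Y=Z-(1-a/2)B$, we get from
(\ref{kkt})
\[
\langle\calA Y,Y\rangle-(a^2/4)\langle\calA B,B\rangle
=\langle\calA(Z-B),\,Z-(1-a)B\rangle\le a\nF{D}^2/4 .
\]
As $\langle\calA Y,Y\rangle\ge a\nF{Y}^2$ and $\langle\calA B,B\rangle\le(3/2)\nF{B}^2$,
\[
\nF{Y}^2\le\frac{3a}{8}\nF{B}^2+\frac14\nF{D}^2\le\frac{24a+9/4}{25}\,r\le\frac{(2+4a)^2}{25}\,r,
\]
where the last two numerators differ by $(4a-1)^2+3/4$. Therefore
\[
\nF{Z}\le\nF{Y}+(1-a/2)\nF{B}\le\frac{2+4a}{5}\sqrt r+\frac{8-4a}{5}\sqrt r=2\sqrt r .
\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm-rand}}
We quote two inequalities from \cite[Theorems 1.5 and 1.6]{Tropp}. Let $\Phi_i$ be independent
centered $q_1\times q_2$ random matrices, and suppose that $\sum_i\E\Phi_i\Phi_i^\top$ and
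$\sum_i\E\Phi_i^\top\Phi_i$ have spectrum norm at most $v$. If $\nS{\Phi_i}\le b$ for all $i$, then
for $t>0$,
\begin{equation}\label{tropp}
\Prob\Big\{\Big\|\sum_i\Phi_i\Big\|_{(S)}\ge t\Big\}\le(q_1+q_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\end{equation}
If instead each $\Phi_i$ is a fixed matrix times a centered Gaussian variable, (\ref{tropp}) holds
with $b=0$.

We write $x\lesssim y$ when $x$ is at most a numerical constant times $y$, the constant being
independent of $C$ and $C_1$. Put
\[
\rho=\mu_0r\ge1,\qquad N=\frac{n}{d\log d},\qquad \nu=\frac{\rho}{d_1}+\frac{\rho}{d_2},\qquad
p=\frac{\log d}{\pi_0}=\frac{d_1d_2}{dN},
\]
so that $\eta^2=\rho/N=p\nu$. By the definition of $\mu_0$, we have $\nrow{U}^2\le\rho/d_1$,
$\nrow{V}^2\le\rho/d_2$ and $\nF{\calP_TE_\omega}^2\le\nu$.

The bounded case of (\ref{tropp}) will be used in the following form. Draw at most $2\pi_0|S|$ iid
uniform points $\omega_i$ from a set $S\subseteq\Omega^*$. Let $F_\omega$, $\omega\in S$, be fixed
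matrices with at most $d^2$ rows and columns, and let $v$ bound the spectrum norms of
$\sum_SF_\omega F_\omega^\top$ and $\sum_SF_\omega^\top F_\omega$. Then, with probability at least
$1-d^{-10}$,
\begin{equation}\label{bern}
\frac1{\pi_0}\Big\|\sum_i(F_{\omega_i}-\E F_{\omega_i})\Big\|_{(S)}
\lesssim\sqrt{pv}+p\max_{\omega\in S}\nS{F_\omega}.
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem}.}
By scaling, assume $\nF{M}=1$. Since $N\ge C_1\rho^2$, the choice of $C_1$ makes
$\eta\le C_1^{-1/2}$ as small as we wish. We apply (\ref{bern}) $2d+3$ times, so the total failure
probability is below $0.1/d^2$.

\smallskip
{\it Step 1: Fixed matrices.} Let $S=\Omega^*$. For $F_\omega=\calP_T\calP_\omega\calP_T$, viewed as a
matrix of order $d_1d_2$, both $v$ and the maximum in (\ref{bern}) can be bounded by $\nu$. This gives
$\nop{\calP_T\calL\calP_T}\lesssim\eta$. For $F_\omega$ the indicator of row $j$, the number $n_j$ of
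observations in that row satisfies $|n_j/(\pi_0d_2)-1|\lesssim\sqrt{p/d_2}+p/d_2\lesssim\eta$, and
likewise for columns. This proves (i), which implies
\begin{equation}\label{easy}
\nop{\calA_T^{-1}}\le2,\qquad \nF{X-M}\lesssim\eta .
\end{equation}
The map $\calL$ is entrywise multiplication by the matrix
$\Xi=\pi_0^{-1}\sum_i(E_{\omega_i}-\E E_{\omega_i})$. Take $F_\omega=E_\omega$, with $v=d$, and then
$F_\omega=M_\omega E_\omega$, with $v=\nu$ and $\|M\|_\infty\le\nu$. We obtain
\begin{equation}\label{fixed}
\nS{\Xi}\lesssim\sqrt{d_1d_2/N},\qquad \nS{\calL M}\lesssim\eta .
\end{equation}

{\it Step 2: Reduction to rows and columns.} Let $F$ and $G$ be any matrices with columns
$f_l\in\R^{d_1}$ and $g_l\in\R^{d_2}$, and let $\circ$ denote the entrywise product. For unit vectors
$x$ and $y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{schur}
x^\top\calL(FG^\top)y=\sum_l(x\circ f_l)^\top\Xi\,(y\circ g_l)\le\nS{\Xi}\nrow{F}\nrow{G}.
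\end{equation}
Define the norm
\[
\nT{Y}=\max\Big\{\nF{Y},\ \sqrt{d_1/\rho}\,\nrow{YV},\ \sqrt{d_2/\rho}\,\nrow{Y^\top U}\Big\},
\]
for which $\nT{M}=1$. Every $Y\in T$ equals $U(Y^\top U)^\top+FV^\top$, where $F=YV-UU^\top YV$ has
$\nrow{F}\le2\sqrt{\rho/d_1}\nT{Y}$. Hence, for all $Y\in T$ simultaneously,
\begin{equation}\label{norms}
\nrow{Y}+\frac{\|Y\|_\infty}{\sqrt\nu}\le6\sqrt{\frac{\rho}{d_1}}\,\nT{Y},\qquad
\nS{\calL Y}\le\frac{3\rho\nS{\Xi}}{\sqrt{d_1d_2}}\nT{Y}\lesssim\nT{Y}.
\end{equation}
The second bound uses (\ref{schur}), (\ref{fixed}) and $N\ge\rho^2$. Since
$\nS{\calR X}\le\nS{\calL M}+\nS{\calL(X-M)}$, part (ii) will follow from $\nT{X-M}\lesssim\eta$.

\smallskip
{\it Step 3: Averaging out one row.} Fix a row $j$. Condition on the set of indices $i$ for which
$\omega_i$ is in this row, and on the values of all the other $\omega_i$. The $n_j$ positions in row
$j$ are then iid uniform in the row. Let $\calA'$ be the conditional expectation of $\calA$, and let
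$X'\in T$ solve $\calP_T\calA'X'=M$. The solution is unique because $\calA'\succeq a\calI$, and it is
fixed under the conditioning. Subtracting the equations for $X$ and $X'$,
\[
\calA_T(X'-X)=\calP_T(\calA-\calA')X' .
\]
The right-hand side is $(1-a)/\pi_0$ times a centered sum as in (\ref{bern}), where $S$ is row $j$ and
$F_\omega$ is $X'_\omega\calP_TE_\omega$ written as a column vector. We may take
$v=\nu\nrow{X'}^2$, and $\nS{F_\omega}\le\sqrt\nu\|X'\|_\infty$. The requirement $n_j\le2\pi_0d_2$ is
determined by the conditioning and holds under (i). So (\ref{bern}) and (\ref{easy}) yield
\[
h:=\nF{X'-X}\lesssim\eta\big(\nrow{X'}+\|X'\|_\infty/\sqrt\nu\big)
\lesssim\eta\big(\sqrt{\rho/d_1}\,\nT{X}+h\big).
\]
The last step uses (\ref{norms}) for $X$, together with $\nrow{X'-X}\le h$ and
$\|X'-X\|_\infty\le\sqrt\nu h$, the latter because $X'-X\in T$. As $\eta$ is small,
$h\lesssim\eta\sqrt{\rho/d_1}\nT{X}$.

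The map $\calA'$ multiplies all of row $j$ by the scalar $c=a+(1-a)n_j/(\pi_0d_2)$, and
$|c-1|\lesssim\eta$. Since $(\calP_TY)V=YV$ for every $Y$, the equation for $X'$ gives
$c\,e_j^\top X'V=e_j^\top MV$, where $e_j$ is the $j$th coordinate vector. Consequently,
\[
\|e_j^\top(X-M)V\|_2\le h+|c^{-1}-1|\,\|e_j^\top MV\|_2\lesssim\eta\sqrt{\rho/d_1}\,\big(\nT{X}+1\big).
\]
Apply this to every row and, after transposition, to every column. With (\ref{easy}), we find
$\nT{X-M}\lesssim\eta(\nT{X-M}+2)$. For small $\eta$ this gives $\nT{X-M}\lesssim\eta$.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm-rand}.}
For $\lam_1$ as in (\ref{lams}), the asserted inequality is (\ref{bound}), so we verify the conditions
of Proposition \ref{prop}. Use Lemma \ref{lem} with $M=(\lam_2/\lam_1)\Theta+UV^\top$, and condition on
positions for which its conclusions hold. By (\ref{lams}) and (\ref{size}),
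\[
\eta\nF{M}\le\sqrt{\rho/N}\,(2N^{1/4}+\sqrt r)\le3C^{-1/4},\qquad
s_r\lam_2/\lam_1\ge N^{1/4}/(\kappa_*\sqrt r)\ge C^{1/4}.
\]
For large $C$, therefore, (\ref{c1}) holds and $\nF{X-M}+\nS{\calR X}\le0.01$. We have
$\Deltabar=\lam_1\calR M$ and $\calA_T^{-1}\calP_T\calR M=M-X$, so the definition of $D$ and (\ref{W})
give
\[
D=\calA_T^{-1}\calP_T\veps/\lam_1+M-X,\qquad W=\calP_T^\perp(\calQ\veps/\lam_1+\calR X).
\]
It remains to show that, with conditional probability at least $1-0.9/d^2$,
\begin{equation}\label{noise}
\nF{\calA_T^{-1}\calP_T\veps}\le0.59\sqrt r\lam_1,\qquad \nS{\calP_T^\perp\calQ\veps}\le0.99\lam_1 .
\end{equation}

Suppose first that $d\ge4$. The vector $\calA_T^{-1}\calP_T\veps$ is centered Gaussian in the space
$T$ of dimension $k=r(d-r)<rd$. By (i), its covariance
$\sigma^2\calA_T^{-1}\calP_T\calH\calP_T\calA_T^{-1}$ has norm at most $1.01\sigma^2\pi_0$ for large
$C$. Since $1.01/3<0.59^2$ and $\E\exp(3\chi_k^2/8)=2^k$, the first bound in (\ref{noise}) fails with
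probability at most
\begin{equation}\label{chi}
\Prob\{\chi^2_k>(8/3)rd\log d\}\le2^kd^{-rd}\le(2/d)^4/2\le0.5/d^2 .
\end{equation}

For the second bound, let $\calS Y=(Y_{\omega_1},\ldots,Y_{\omega_n})^\top$ and let $\calS_T$ be the
restriction of $\calS$ to $T$. Then $\calH=\calS^*\calS$ and $\calQ\calS^*=\calS^*\Gamma$, where
$\Gamma=I_n-\calS_T(\calS_T^*\calS_T+\lam_2)^{-1}\calS_T^*$ is the residual matrix of a ridge
regression and satisfies $0\preceq\Gamma\preceq I_n$. Thus $\calQ\veps=\sum_i\veps_iJ_i$ with
$J_i=\sum_l\Gamma_{li}E_{\omega_l}$. As $\Gamma$ is a contraction, for every unit vector $x$,
\[
\sum_i\|J_ix\|_2^2\le\sum_l\|E_{\omega_l}x\|_2^2\le1.01\pi_0d
\]
by the column counts in (i). The row counts give the same bound for the $J_i^\top$. By the Gaussian
case of (\ref{tropp}) with $v=1.01\sigma^2\pi_0d$, the second bound in (\ref{noise}) fails with
probability at most $d^{\,1-4(0.99)^2/1.01}\le d^{-2.88}\le0.3/d^2$.

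Finally, if $d\le3$, then $T^\perp=\{0\}$ and the second bound in (\ref{noise}) is trivial. Moreover
$k\le2$, so the left-hand side of (\ref{chi}) is at most
$\Prob\{\chi_2^2>(16/3)\log d\}=d^{-8/3}\le0.9/d^2$. \hfill$\square$

\end{document}
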